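\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\smin}{s_{\min}}
\newcommand{\td}{\tilde\delta}

\title{\bf A Sharp Precision Threshold for Reconstructing a Sparse Network from Latent Space Predictions with Edge Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In transfer learning by model averaging, the owner of an auxiliary network sends fitted link probabilities in place of its edges, and this is taken to protect the edges. We determine when it does, for a sparse and fully observed binary layer fitted by logistic latent space models with edge covariates. We assume that the covariates are independent, continuously distributed and known to the recipient, and that the fits are jointly nondegenerate and solved to the precision released. Suppose that the $n$ nodes have degrees close to $\Delta\to\infty$, that the edges are sufficiently random, and that the candidate dimensions sum to a constant $D$. Then there is a sharp threshold at $\Delta\log_2(n/\Delta)/(2D)$ binary digits per prediction. Above it, exhaustive search recovers all but a vanishing fraction of the edges, even if $D=1$. Below it, no method recovers a positive fraction. Above twice the threshold, time $n^{O(\Delta)}$ suffices. When degrees are unequal, the protected edges are those of an explicit dense core, which shrinks as digits are added.
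\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
Several organizations often hold different networks on the same users. Each could predict links better with help from the others, but none wants to hand over its edge list. \citet{QZ} propose a solution. Each auxiliary layer is fitted locally by several candidate models, such as latent space models \citep{HRH,MMY}. Only the fitted link probabilities are sent to the target, which averages them with cross-validated weights. They establish statistical guarantees for the weights. They also count privacy among the advantages of the method, because raw edges never leave their server, but they do not analyze this claim.

There is a good reason to expect the claim to hold. A model of latent dimension $d$ has about $nd$ parameters, whereas a network of average degree $\Delta$ has $n\Delta/2$ edges. If $d$ is fixed and $\Delta$ grows, a correctly specified fit converges to the population probabilities and appears to forget the sample. However, the fitted parameters are real numbers that solve equations involving the sample. This raises three questions.
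\begin{itemize}
\item First, can a consistent fit of fixed dimension determine the network on which it was trained? If so, how many digits are needed?
\item Second, what is the cost of sending several candidates, as model averaging requires?
\item Third, which edges are exposed first?
\end{itemize}

\subsection{Literature Review and Challenges}
The theory of reconstruction attacks begins with \citet{DN}. \citet{KRS} observed that the stationarity conditions of an M-estimator give linear equations in secret data, and we borrow this starting point. In their setting many regressions are released and the coefficients of the equations come from public attributes. \citet{BCH} use stationarity to recover one record when all the others are known.

For networks, \citet{C20} show that a graph has an exact logistic low-rank representation whose dimension is of the order of its maximum degree. \citet{C21} invert DeepWalk embeddings, and \citet{NHD} relate approximate recovery to the number of shared eigenvectors. In these works the resource that permits recovery is the dimension. In ours the dimension is fixed and the degree diverges.

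It is known that precision can substitute for the number of measurements when the measurements are random and independent of the secret \citep{IN,GZ}. In that setting recovery can have an all-or-nothing transition \citep{RXZ}. \citet{Mir} showed that low-order digits can break implementations of differential privacy, and \citet{CBM} locate a transition in the privacy budget for reconstruction under differential privacy. We know of no earlier precision threshold for a fitted network model.

Two difficulties are specific to this problem. First, the coefficients of the equations are the fitted latent vectors. These are computed from the secret network by nonconvex optimization, so they are not independent of it. Second, each edge enters the equations of both of its endpoints, and all nodes share the same coefficients. An argument that treats one node at a time loses a factor of two.

\subsection{Our Contributions and Overview}
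We consider a sparse, fully observed layer with known continuous edge covariates, and jointly nondegenerate fits that are solved to the released precision. These assumptions are conditions (C1)--(C3) below. Under them we prove the following.
(1) For networks with nearly equal degrees, reconstruction changes from nothing to almost everything at an explicit number of digits.
(2) The threshold depends on the sum of the candidate dimensions, even when all candidates estimate the same latent positions.
(3) For unequal degrees, the edges inside a dense core stay hidden, and a recipient who is told the nodes of the core recovers the other edges.
(4) At twice the critical precision, a node-by-node search suffices. It takes quasi-polynomial time when degrees are polylogarithmic.
The fits need not be correctly specified or globally optimal.

Section \ref{sec:meth} describes the release and the reconstruction procedure. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their scope. All proofs are in the supplementary material at the end.

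\section{Methods}\label{sec:meth}
Let $A$ be one auxiliary layer, an undirected graph on $[n]$ without loops in which every pair is observed. We identify a graph with its edge set and with its adjacency matrix. Each pair has a covariate $x_{ij}=x_{ji}\in\mathbb R^p$, which the recipient knows. The server fits $M$ candidate models,
\begin{equation}\label{model}
P_{m,ij}=\frac{e^{\Theta_{m,ij}}}{1+e^{\Theta_{m,ij}}},\qquad
\Theta_{m,ij}=\alpha_{m,i}+\alpha_{m,j}+U_{m,i}^\top\Lambda_mU_{m,j}+x_{ij}^\top\beta_m ,
\end{equation}
where $U_{m,i}\in\mathbb R^{d_m}$ and $\Lambda_m$ is symmetric. The positive integers $p,M,d_1,\dots,d_M$ are fixed, and $D=d_1+\dots+d_M$. Let $\theta$ collect the parameters of all candidates, and let $\widehat\theta$ be the fitted value. The server releases its predictions truncated to $b$ binary digits:
\[
Q_{m,ij}=\delta\lfloor P_{m,ij}(\widehat\theta)/\delta\rfloor\quad(i\ne j),\qquad \delta=2^{-b}.
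\]
It does not release $\widehat\theta$.

Put $X_{m,j}=(1,U_{m,j}^\top)^\top$, and let $X_m$ be the matrix with these rows. For a graph $B$, define the score of node $i$ by
\begin{equation}\label{score}
g_i(\theta;B)=\Big(\sum_{j\ne i}\{B_{ij}-P_{m,ij}(\theta)\}X_{m,j}\Big)_{m\le M}\in\mathbb R^{D+M}.
\end{equation}
If the $\Lambda_m$ are invertible, then $g_i(\theta;A)=0$ says that every log-likelihood is stationary in the parameters of node $i$.

A node's equations can determine only a limited number of edges, but each edge may be charged to either endpoint. This leads to two definitions. Let $A_T$ be the set of edges with an endpoint in $T$, and let $A[S]$ be the set of edges with both endpoints in $S$.
\begin{itemize}
\item $T$ is \emph{$t$-light} if $A_T$ can be oriented with all tails in $T$ and all out-degrees at most $t$.
\item $S$ is \emph{$t$-heavy} if $A[S]$ can be oriented so that every node of $S$ has out-degree at least $t$.
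\end{itemize}

Every graph splits into a heavy part and a light part, by the classical load-balancing argument \citep{Hak,Haj}. Take an orientation that minimizes the sum of squared out-degrees. For an integer $t\ge0$, let the \emph{core} $S_t$ consist of the nodes of out-degree greater than $t$ and all nodes reachable from them. No arc leaves $S_t$. Every node of $S_t$ has out-degree at least $t$, since otherwise reversing a path would reduce the sum of squares. Hence $S_t$ is $t$-heavy and its complement is $t$-light. The core is empty if $t\ge\max_{S\ne\emptyset}|A[S]|/|S|$.

Let $\mathcal B_t(T)$ be the set of graphs of maximum degree at most $C\Delta$ that can be oriented with all tails in $T$ and all out-degrees at most $t$. The quantities $C$, $\Delta$ and $\gamma_n$ are those of Section \ref{sec:theory}.

\medskip
\noindent\textbf{Algorithm 1 (Score decoding).} \textbf{Input:} $Q$, $x$, a node set $T$ and an integer $t$.
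\begin{enumerate}
\item Consider all $\theta'$ that satisfy (C3)(i)--(ii) and whose truncated predictions equal $Q$.
\item Call $B\in\mathcal B_t(T)$ feasible if, for one such $\theta'$, we have $\|g_i(\theta';B)\|\le n^C\delta$ for all but $\gamma_nn$ nodes $i\in T$.
\item Return a feasible graph $\widehat A(T)$ with the fewest edges, or the empty graph if there is none.
\end{enumerate}

\section{Theoretical Results}\label{sec:theory}
Norms are Euclidean or spectral, $\smin$ is the least singular value, and $\triangle$ is the symmetric difference. Fix constants $c\in(0,1)$ and $C\ge1$ and a sequence $\gamma_n\to0$. Let $\Delta=\Delta_n$ be the degree scale, and define
\begin{equation}\label{kdef}
k=\frac{Db}{\log_2(n/\Delta)} .
\end{equation}
Naming one edge costs about $\log_2(n/\Delta)$ bits, so $k$ is the number of edges that the digits of one node's latent vectors could encode. Except in Remark \ref{rem:short}, we work in the critical range $\Delta/C\le k\le C\Delta$. We assume the following conditions.

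\begin{enumerate}
\item[(C1)] $\Delta\to\infty$ and $\Delta\le n^{1-c}$. Every set $F$ of pairs satisfies $\PP(F\subseteq A\mid x)\le(C\Delta/n)^{|F|}$. With probability tending to one, all degrees are at most $C\Delta$.
\item[(C2)] The covariates $x_{ij}$, $i<j$, are independent, lie in the unit ball and have densities bounded by $n^C$.
\item[(C3)] With probability tending to one, the fit $\widehat\theta$ has the following properties.
\begin{enumerate}
\item[(i)] All its entries are at most $n^C$ in absolute value, and $|\Theta_{m,ij}|\le C\log n$ for $i\ne j$.
\item[(ii)] For each $m$, $\smin(\Lambda_m)\ge n^{-C}$, and $\smin(X_m)\ge n^{-C}$ after any $2d_m+2$ rows are deleted.
\item[(iii)] There is a set $J$ of at most $C$ nodes such that, for every $i\notin J$, the Jacobian of $g_i$ with respect to $(x_{ij})_{j\in J}$, with $\theta$ held fixed, has $(D+M)$th singular value at least $n^{-C}$.
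\item[(iv)] $\|g_i(\widehat\theta;A)\|\le n^C\delta$ for all but $\gamma_nn$ nodes.
\end{enumerate}
\end{enumerate}

\begin{rem}\label{rem:cond}
Condition (C1) says that the edges cannot be guessed in advance. It holds if $\log n\le\Delta\le n^{1-c}$ and the edges are conditionally independent with probabilities $O(\Delta/n)$. Condition (C2) allows arbitrary bounded covariates perturbed by independent noise of polynomially small size, as in smoothed analysis \citep{ST}. The server can check (C3) from its own output. Part (iv) says that the score equations are solved to the released precision, and its exceptional nodes allow for active constraints.

Part (iii) excludes redundant candidates. After enlarging $C$, it follows from (i) and (ii) if the $M$th singular value of $(\beta_1,\dots,\beta_M)$ is at least $n^{-O(1)}$. To see this, let $J$ contain, for each $m$, the rows of a square submatrix of $X_m$ with the largest absolute determinant. The transposed Jacobian maps $(v_m)_m$ to the vector with blocks $-\sum_mP_{m,ij}(1-P_{m,ij})(v_m^\top X_{m,j})\beta_m$, $j\in J$. Its norm is at least $n^{-O(1)}\|v\|$. For a single candidate, this asks only that $\|\beta_1\|\ge n^{-O(1)}$.
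\end{rem}

The conditions hold for constrained maximum likelihood in the inner product model, including when the candidates use nested sets of covariates.

\begin{prop}\label{prop}
Let $\log n\le\Delta\le n^{1-c}$ and $p=M\ge1$. Let $(a_i,U_i^*)\in\mathbb R^{1+d}$ be i.i.d.\ with a compactly supported density. Independently, let the $x_{ij}$ be i.i.d.\ in the unit ball, with independent coordinates that have bounded densities. Given these variables, let the edges be independent with log-odds
\[
\log(\Delta/n)+a_i+a_j+U_i^{*\top}U_j^*+x_{ij}^\top\beta^*,
\]
where the fixed vector $\beta^*$ has no zero coordinate. Let candidate $m$ have dimension $d$ and $\Lambda_m=I$, and use the first $m$ covariates. Fit it by maximizing the likelihood subject to $\|\beta_m\|\le R$ and $\|(\alpha_{m,i}-\frac12\log(\Delta/n),U_{m,i})\|\le R$ for all $i$, where $R$ is a sufficiently large constant. Then (C1)--(C3) hold for some $C$ and $\gamma_n\to0$, for every $b$.
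\end{prop}

\subsection{Theoretical Properties above the Precision Threshold}
\begin{thm}\label{thm:rec}
Assume (C1)--(C3). Fix $\varepsilon\in(0,1)$, and run Algorithm 1 with $t=\lfloor k-\varepsilon\Delta\rfloor\ge0$. Then
\[
\max_{T\ t\text{-light}}|\widehat A(T)\,\triangle\,A_T|=o_P(n\Delta).
\]
In particular, if $t\ge\max_{S\neq\emptyset}|A[S]|/|S|$ with probability tending to one, then $|\widehat A([n])\,\triangle\,A|=o_P(n\Delta)$.
\end{thm}

\begin{rem}
The choice $T=[n]$ needs no side information about the edges. In Proposition \ref{prop}, all $M$ candidates converge to the same latent positions up to rigid motions. Nevertheless $D=Md$, so sending them all divides the required number of digits by $M$.
\end{rem}

Algorithm 1 searches over whole graphs. Nodes of small degree can be treated one at a time.

\begin{thm}\label{thm:node}
Assume (C1)--(C3) and fix $\varepsilon\in(0,1)$. Let $N_i$ be the set of neighbors of $i$. There is a procedure that computes sets $\widehat N_1,\dots,\widehat N_n$ from $(Q,x)$ with $n^{O(\Delta)}$ arithmetic operations, such that
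\[
\sum_{i:\,|N_i|\le k-\varepsilon\Delta}|\widehat N_i\,\triangle\,N_i|=o_P(n\Delta).
\]
\end{thm}

\subsection{Theoretical Properties below the Precision Threshold}
The converse holds against a recipient with much more information and an easier task.

\begin{thm}\label{thm:hide}
Assume (C1)--(C3) and fix $\varepsilon\in(0,1)$. Consider any rule that receives $(Q,x)$, a node set $S$, all edges of $A$ outside $A[S]$, and $o(n\Delta\log n)$ further bits that may depend arbitrarily on $A$. Suppose that it returns a list $\widehat E$ of at most $\Delta n^{1+o(1)}$ pairs. Then
\[
\max_{S\ (k+\varepsilon\Delta)\text{-heavy}}|\widehat E\cap A[S]|=o_P(n\Delta).
\]
\end{thm}

Since every graph splits into a light part and a heavy part, Theorems \ref{thm:rec} and \ref{thm:hide} match.

\begin{cor}\label{cor}
Assume (C1)--(C3) and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $t_-=\lfloor k-\varepsilon\Delta\rfloor\ge0$ and $t_+=\lceil k+\varepsilon\Delta\rceil$. A recipient who is told the node set $S_{t_-}$ can list $|A|-|A[S_{t_-}]|-o_P(n\Delta)$ true edges with $o_P(n\Delta)$ false ones. No list of $\Delta n^{1+o(1)}$ pairs formed from the same information contains more than $|A|-|A[S_{t_+}]|+o_P(n\Delta)$ true edges.
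\item[(b)] Suppose that $\max_i\big||N_i|-\Delta\big|=o_P(\Delta)$, and put
\[
b^*=\frac{\Delta\log_2(n/\Delta)}{2D}.
\]
If $b\ge(1+\varepsilon)b^*$, then $A$ can be recovered from $(Q,x)$ with $o_P(|A|)$ errors. If $b\ge(2+\varepsilon)b^*$, this takes $n^{O(\Delta)}$ operations. If $b\le(1-\varepsilon)b^*$, any list of $\Delta n^{1+o(1)}$ pairs computed from $(Q,x)$ contains $o_P(|A|)$ edges.
\end{enumerate}
\end{cor}

\begin{rem}
At $b=b^*$ the latent vectors have $nDb^*\sim|A|\log_2(n/\Delta)$ digits in total, which is the entropy of the network to first order. Maximum likelihood therefore acts as a compression scheme of asymptotically optimal rate for its own training data. For candidate dimensions $1,\dots,M$ that satisfy (C3), the threshold is $\Delta\log_2(n/\Delta)/\{M(M+1)\}$.
\end{rem}

\begin{rem}\label{rem:short}
Protection against reconstruction is cheap. Truncation changes each prediction, and each fixed convex combination of predictions, by at most $2^{-b}$. Thus $O(\log n)$ digits give any prescribed polynomial accuracy. If $b=o(\Delta\log n)$, then under (C1) alone any list of $\Delta n^{1+o(1)}$ pairs computed from $(Q,x)$ contains $o_P(n\Delta)$ edges; see Section \ref{pf:hide}. This guarantee is weaker than differential privacy. It does not protect one edge from a recipient who knows all the others.
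\end{rem}

\section{Discussion and Conclusions}\label{sec:disc}
Sending predictions in place of edges does not by itself protect an auxiliary layer. Under (C1)--(C3), the outcome is decided by the product of the number of digits and the total candidate dimension. The edges at nodes of low degree are exposed early, and those of the densest part last. A protocol that relies on sharing predictions should therefore specify their precision.

The scope of the results is limited in four ways. First, the proofs use continuous edge covariates and a fully observed auxiliary layer. They do not cover the covariate-free design with missing edges in the experiments of \citet{QZ}. Second, for several candidates that differ only in dimension, (C3) is a condition to be checked, and we have not derived it from a sampling model. A recipient can always apply Theorems \ref{thm:rec} and \ref{thm:node} to a subfamily of candidates that satisfies it. Third, the threshold is a first-order asymptotic statement, and recovery allows a vanishing fraction of errors. Fourth, we do not give a polynomial-time attack. Whether one exists with $O(b^*)$ digits is open.

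\appendix
\section{Supplementary Material: Proofs}

\subsection{Conventions}
Put $\ell=\log(n/\Delta)$, $H=\Delta\ell$ and $K=C\Delta$. By \eqref{kdef}, $\delta^D=e^{-k\ell}$. Implied constants depend only on $c,C,p,M$ and the $d_m$. The symbol $\td$ denotes a quantity $n^{O(1)}\delta$ that may change from line to line. Since $\ell\ge c\log n$ and $k\asymp\Delta\to\infty$, it is smaller than every fixed power of $1/n$. Moreover,
\[
n^{O(n)},\qquad e^{O(n\Delta)}\qquad\text{and}\qquad\delta^{-o(n)}\qquad\text{are all }e^{o(nH)}.
\]
Both $n^r/r!$ and the number of sets of at most $r$ nodes are bounded by
\begin{equation}\label{count}
(en/r)^r\le e^{r\ell+\Delta}.
\end{equation}
We use the following consequence of the Cauchy--Binet formula. Let $r$ be fixed. If a matrix with $r$ columns and at most $n$ rows has entries at most $n^{O(1)}$ and $r$th singular value at least $n^{-O(1)}$, then one of its $r\times r$ submatrices has $\smin\ge n^{-O(1)}$.

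For a graph $a$, put $w(a)=(C\Delta/n)^{|a|}$. Then $\PP(A=a\mid x)\le w(a)$ and $\sum_aw(a)=e^{O(n\Delta)}$. All graphs below have maximum degree at most $K$. Let $\Omega$ be the event that $A$ has this property and that (C3)(i)--(iv) hold, so that $\PP(\Omega)\to1$.

\subsection{The digits of the fit behave like random digits}
We combine a net with a small-ball bound, following the pattern used in random matrix theory \citep{RV}. Partition the parameter space into lattice cubes of side $\delta$, called cells, and keep those that meet the box in (C3)(i). A cell $z$ has a lower corner $\theta_z$. The latent matrices of $\theta_z$, placed side by side, equal $\delta u$ for some $u\in\mathbb Z^{n\times D}$, which we call the label of $z$. There are at most $\delta^{-(D+M)n}e^{o(nH)}$ cells, and at most $\delta^{-Mn}e^{o(nH)}$ with a given label. Let $\hat z$ and $\hat u$ be the cell and the label of $\widehat\theta$.

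On the box, $g_i$ and its derivatives of orders one and two in $(\theta,x)$ are bounded by $n^{O(1)}$. Let $\mathsf E(z,a)$ be the event that there are disjoint sets $J,I$, with $|J|\le C$ and $|I|\ge n-\gamma_nn-C$, such that every $i\in I$ satisfies two conditions:
\begin{itemize}
\item $\|g_i(\theta_z;a)\|\le n^{C_0}\delta$;
\item the singular value in (C3)(iii), evaluated at $\theta_z$, is at least $n^{-C}/2$.
\end{itemize}
For a large constant $C_0$, the event $\Omega$ implies $\mathsf E(\hat z,A)$. The event $\mathsf E(z,a)$ is determined by $x$. By \eqref{score}, it depends on $a$ only through the degrees of $a$ and the matrix $au$.

\begin{lem}\label{lem:smooth}
Uniformly in $z$ and $a$, $\PP\{\mathsf E(z,a)\}\le\delta^{(D+M)n}e^{o(nH)}$.
\end{lem}
\begin{proof}
Fix $J$ and $I$, at the cost of a factor $4^n$. Condition on all covariates except the vectors $v_i=(x_{ij})_{j\in J}$, $i\in I$. These vectors are independent, and the conditions at node $i$ now involve only $v_i$.

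Put $r=D+M$. Divide $[-1,1]^{p|J|}$ into $n^{O(1)}$ cubes of side at most $n^{-C'}$, where $C'$ is a large constant. Suppose that a cube contains a point at which the Jacobian condition holds. At that point some $r\times r$ submatrix of the Jacobian has $\smin\ge\tau=n^{-O(1)}$. For large $C'$, this submatrix varies by at most $\tau/2$ over the cube. With the other coordinates fixed, $g_i$ therefore expands distances in these $r$ coordinates by a factor of at least $\tau/2$. So the part of the cube where $\|g_i\|\le n^{C_0}\delta$ has volume at most $n^{O(1)}\delta^r$.

The density of $v_i$ is at most $n^{O(1)}$. Hence node $i$ meets both conditions with probability at most $n^{O(1)}\delta^r$. Multiply over $i\in I$.
\end{proof}

Let $q$ be an integer with $3n^C/\delta\le q\le n^{O(1)}/\delta$. Distinct labels remain distinct modulo $q$. We have $\PP\{A=a,\mathsf E(z,a)\}\le w(a)\PP\{\mathsf E(z,a)\}$. Summing over $a$ and $z$ shows that, for any set $\mathcal S$ of pairs of a graph and a label modulo $q$,
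\begin{equation}\label{transfer}
\PP\{\Omega,\ (A,\hat u)\in\mathcal S\}\le e^{o(nH)}\sum_aw(a)\,\PP_u\{(a,u)\in\mathcal S\}.
\end{equation}
On the right, $u$ is uniform on $(\mathbb Z/q\mathbb Z)^{n\times D}$. This inequality removes the dependence between the fit and the network.

Call an integer array with at most $n$ rows and $D$ columns \emph{small} if all but $2\gamma_nn+2C$ of its rows have norm at most $n^{C_1}$, where $C_1$ is a large constant. Call its reduction modulo a prime small as well. For a given set of rows and a prime at most $n^{O(1)}/\delta$, there are at most $e^{o(nH)}$ small arrays.

\subsection{The release determines the latent column spaces}
\begin{lem}\label{lem:ident}
With probability tending to one, $x$ has the following property. If $\theta$ and $\theta'$ satisfy (C3)(i)--(ii) and give the same release, then for each $m$ there is a matrix $W$ with $\|W\|\le n^{O(1)}$ and $\|X_m-X_m'W\|\le\td$.
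\end{lem}
\begin{proof}
Put $r=2D+5$. Fix $p+1$ blocks of size $r\times r$ whose row sets and column sets are all disjoint. For a unit vector $v$, consider these blocks of the matrix $(x_{ij}^\top v)$. Their entries are independent and bounded, with densities at most $n^{O(1)}$. If a block has $\smin\le\tau$, then one of its columns is within $\sqrt r\tau$ of the span of the others. This has probability at most $n^{O(1)}\tau$.

A $\tau/(2r)$-net of the unit sphere has $O(\tau^{-p})$ points. The probability that all $p+1$ blocks have $\smin\le\tau$ at some point of the net is thus at most $n^{O(1)}\tau$. Take $\tau$ to be a sufficiently small power of $n$. With probability tending to one, for every unit $v$ some block has $\smin\ge\tau/2$. We work on this event.

Drop the index $m$, and put $L_{ij}=\alpha_i+\alpha_j+U_i^\top\Lambda U_j$. This matrix has rank at most $d+2$. By (C3)(i), $|\Theta_{ij}-\Theta'_{ij}|\le\td$ for $i\ne j$. Each block of $(x_{ij}^\top(\beta-\beta'))$ is therefore within $\td$ of a singular matrix. It follows that $\|\beta-\beta'\|\le\td$, and so $|L_{ij}-L'_{ij}|\le\td$ for $i\ne j$.

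For $J=\{j_0,\dots,j_d\}$ and $i\notin J$, define the row vector
\begin{equation}\label{anchor}
V_i^J=(1,\ L_{ij_1}-L_{ij_0},\ \dots,\ L_{ij_d}-L_{ij_0})=X_i^\top G_J .
\end{equation}
The matrix $G_J$ does not depend on $i$, its entries are at most $n^{O(1)}$, and $|\det G_J|=|\det\Lambda\,\det X_J|$. Here $X_J$ consists of the rows of $X$ in $J$. By (C3)(ii), there are disjoint sets $J_1,J_2$ for which these determinants are at least $n^{-O(1)}$.

Put $W_s=G'_{J_s}G_{J_s}^{-1}$ for $s=1,2$. Comparing \eqref{anchor} for $\theta$ and $\theta'$ gives $X_i^\top=X_i'^\top W_s+O(\td)$ for $i\notin J_s$. On the rows outside $J_1\cup J_2$ we have $\smin(X')\ge n^{-C}$, so $\|W_1-W_2\|\le\td$. Thus $W=W_1$ works for all rows.
\end{proof}

\subsection{Random labels hash sparse graphs at the optimal rate}
The next lemma gives the sharp constant. Let $\mathcal B_t(T,h)$ consist of the graphs in $\mathcal B_t(T)$ with $h$ edges. There are at most $e^{h\ell+o(nH)}$ of them. The lemma bounds the number of colliding pairs by almost the same quantity.

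\begin{lem}\label{lem:hash}
Let $0\le t\le K$ be an integer, let $q>n$ be a prime with $q^D\ge e^{t\ell}$, and put $G=\mathbb F_q^D$. For each $\eta>0$ there is $c_\eta>0$ such that, for large $n$, all but a fraction $e^{-c_\eta nH}$ of the $u\in G^n$ satisfy
\[
\#\{(B,B')\in\mathcal B_t(T,h)^2:(Bu)_T=(B'u)_T\}\le e^{h\ell+\eta nH}\qquad\text{for all }T,h.
\]
We call such $u$ good.
\end{lem}
\begin{proof}
Fix a small $\lambda\in(0,1)$. Implied constants do not depend on $\lambda$.

\emph{Step 1: few additive relations.}
For $1\le r\le t$, an $r$-relation is a tuple $(j_1,\dots,j_r,j_1',\dots,j_r')$ with $\sum_su_{j_s}=\sum_su_{j'_s}$. At most $r!\,n^r$ tuples have halves that are rearrangements of each other. In any other tuple, call the largest node with a nonzero net coefficient its leader. That coefficient is invertible modulo $q$. Given $u_1,\dots,u_{j-1}$, a tuple with leader $j$ is therefore a relation with probability $1/|G|$.

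Call $j$ bad if, for some $r$, it leads more than $e^{\lambda H}n^{2r}/|G|$ $r$-relations. This event is determined by $u_1,\dots,u_j$. By Markov's inequality, its probability given $u_1,\dots,u_{j-1}$ is at most $Ke^{-\lambda H}$. The probability of more than $\lambda n$ bad nodes is thus at most $2^n(Ke^{-\lambda H})^{\lambda n}\le e^{-\lambda^2nH/2}$.

Fix $u$ with at most $\lambda n$ bad nodes, and let $Y$ be the set of the other nodes. The number of $r$-relations in $Y^{2r}$ is at most
\[
R_r=r!\,n^r+e^{\lambda H}n^{2r+1}e^{-t\ell}.
\]

\emph{Step 2: Fourier expansion.}
Fix an admissible orientation of each $B\in\mathcal B_t(T,h)$. Classify $B$ by its set of arcs with a bad head, and by the numbers $t_i$ of remaining arcs that leave each $i\in T$. By the degree bound and \eqref{count}, there are $e^{O(\lambda nH)}$ classes. By the Cauchy--Schwarz inequality, it suffices to count collisions within one class, at the cost of another factor $e^{O(\lambda nH)}$.

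Within a class, a graph is determined by the $t_i$ out-neighbors in $Y$ of each $i\in T$. These can be listed in $\prod_it_i!$ orders. An arc $i\to j$ adds $u_j$ to row $i$ of $Bu$ and adds $u_i$ to row $j$. Let $\chi(s)=e^{2\pi\sqrt{-1}\,s/q}$. Let $\xi_i$ be independent and uniform on $G$ for $i\in T$, and put $\xi_i=0$ otherwise. Allowing arbitrary lists from $Y$ only adds collisions. By the orthogonality of characters, the number of collisions in the class is at most
\begin{equation}\label{fourier}
\EE_\xi\prod_{i\in T}\frac{|F_i^Y|^{2t_i}}{(t_i!)^2},\qquad
F_i^Y=\sum_{j\in Y}\chi(\xi_i\cdot u_j+\xi_j\cdot u_i).
\end{equation}

\emph{Step 3: decoupling.}
Every factor in \eqref{fourier} depends on all of $\xi$. We remove this dependence by subsampling, in the manner of Maurey's empirical method \citep{Pis}. Fix $\xi$, and keep each node of $Y$ independently with probability $\lambda$. Hoeffding's and Markov's inequalities show that some $J\subseteq Y$ with $|J|\le2\lambda n$ satisfies $|F_i^J-\lambda F_i^Y|\le4\sqrt{n\log n}$ for all $i$. Hence, for every $\xi$,
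\[
\prod_{i\in T}|F_i^Y|^{2t_i}\le\sum_{\substack{J\subseteq Y\\|J|\le2\lambda n}}\ \prod_{i\in T\cap J}n^{2t_i}\prod_{i\in T\setminus J}(2/\lambda)^{2t_i}\big\{|F_i^J|^{2t_i}+(16n\log n)^{t_i}\big\}.
\]
Now fix $J$ and condition on $(\xi_j)_{j\in J}$. For $i\notin J$, the sum $F_i^J$ depends only on $\xi_i$, so these sums are independent. Expanding $\EE_{\xi_i}|F_i^J|^{2r}$ leaves one term of modulus one for each $r$-relation in $J^{2r}$. This moment is therefore at most $R_r$. By \eqref{count}, for $r\le t$ and large $n$,
\[
\frac{(2/\lambda)^{2r}}{(r!)^2}\{R_r+(16n\log n)^r\}\le e^{r\ell+2\lambda H}.
\]
Here we used $2r\ell-t\ell\le r\ell$ and $\Delta\log\log n+\log n=o(H)$. Each of the at most $2\lambda n$ nodes of $T\cap J$ contributes $n^{2t_i}/(t_i!)^2\le e^{O(H)}$. There are at most $2^n$ sets $J$, and $\sum_it_i\le h$. So \eqref{fourier} is at most $e^{h\ell+O(\lambda nH)}$. Choose $\lambda$ small in terms of $\eta$.
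\end{proof}

Suppose that $u$ is good and $q\le n^{O(1)}/\delta$. For each fixed value of $((B-B')u)_T$, apply the Cauchy--Schwarz inequality and Lemma \ref{lem:hash}. Summing over the small arrays gives, for $h'\le h$,
\begin{equation}\label{near}
\#\{(B,B')\in\mathcal B_t(T,h)\times\mathcal B_t(T,h'):((B-B')u)_T\text{ is small}\}\le e^{h\ell+\eta nH+o(nH)}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:rec}}
Work on $\Omega$ and on the event of Lemma \ref{lem:ident}. Let $T$ be $t$-light. Then $A_T$ is feasible, so $B=\widehat A(T)$ is feasible for some $\theta'$, and $|B|\le|A_T|$. Multiply the score equations of $(\theta',B)$ by the matrices $W^\top$ of Lemma \ref{lem:ident}, and subtract them from those of $(\widehat\theta,A)$. The two sets of predictions differ by at most $\delta$. Hence, with $Z=A_T-B$,
\[
(Z\hat u)_T\text{ is small.}
\]

Fix $\rho>0$. By Bertrand's postulate, we can choose distinct primes, each within a factor four of its lower bound, such that
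\[
q_1>ne^{t\ell/D},\qquad q_2>3n^Ce^{(k-t)\ell/D}.
\]
Then \eqref{transfer} applies with $q=q_1q_2$, and $q_2^D\ge e^{\varepsilon H}$. Under $\PP_u$, the reductions $u^{(1)}$ and $u^{(2)}$ modulo the two primes are independent and uniform. Apply Lemma \ref{lem:hash} with $q_1$ and $\eta=\varepsilon\rho/2$. By \eqref{transfer}, $\hat u^{(1)}$ is good with probability tending to one. We now distinguish two cases, according to the rank over $\mathbb F_{q_2}$ of the rows of $Z$ in $T$.

\emph{Rank at least $\rho n$.}
For a fixed such $Z$, the array $(Zu^{(2)})_T$ is uniform on a space with at least $q_2^{D\rho n}$ elements. It is small with probability at most $e^{-\varepsilon\rho nH+o(nH)}$.

For a fixed good $u^{(1)}$, consider the triples $(T,a,B)$ such that $a_T,B\in\mathcal B_t(T)$, $|B|\le|a_T|$, and $((a_T-B)u^{(1)})_T$ is small. If $|a_T|=h$, then $w(a_T)=C^he^{-h\ell}$. Summing over $T$, the two edge counts and $a\setminus a_T$ costs $e^{o(nH)}$. By \eqref{near}, the sum of $w(a)$ over these triples is at most $e^{\eta nH+o(nH)}$.

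By \eqref{transfer}, the probability that $\hat u^{(1)}$ is good and this case occurs for some $T$ is at most $e^{-\varepsilon\rho nH/2+o(nH)}\to0$.

\emph{Rank less than $\rho n$.}
The matrix $Z$ is symmetric and vanishes on $T^c\times T^c$, so its rank is at most $2\rho n$. A symmetric matrix is determined by a row basis $I$, through $Z=Z_{\cdot I}Z_{II}^{-1}Z_{I\cdot}$. Each row of $Z$ has at most $2K$ nonzero entries, all $\pm1$. By \eqref{count}, there are at most $e^{C_2\rho nH}$ such matrices for large $n$, where $C_2$ does not depend on $\rho$.

The pairs at which $Z=1$ are edges of $A$. By (C1) and a union bound, with probability tending to one no such matrix has $(C_2+1)\rho n\Delta$ or more of these pairs. Since $|B|\le|A_T|$, we obtain $|A_T\triangle B|\le2(C_2+1)\rho n\Delta$ for all light $T$. As $\rho$ is arbitrary, the theorem follows.\qed

\subsection{Proof of Theorem \ref{thm:node}}
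Put $t=\lfloor k-\varepsilon\Delta\rfloor$, which we may assume to be nonnegative. Work on $\Omega$ and on the event in the proof of Lemma \ref{lem:ident}.

\emph{Recovering the column spaces.}
Fix $m$. Search a grid of mesh $\delta$ in $[-n^C,n^C]^p$ for the $\beta'$ that minimizes the largest $(d_m+3)$th singular value among the $p+1$ blocks of $(\operatorname{logit}Q_{m,ij}-x_{ij}^\top\beta')$. The minimum is at most $\td$. The argument of Lemma \ref{lem:ident} gives $\|\beta'-\widehat\beta_m\|\le\td$. So we know $L_{ij}$ for $i\ne j$, and the rows \eqref{anchor}, to within $\td$.

Choose disjoint $J_1,J_2$ to maximize the smaller of $\smin(V^{J_1})$ and $\smin(V^{J_2})$, computed on the rows outside $J_1\cup J_2$. By (C3)(ii) the maximum is at least $n^{-O(1)}$. Regress $V^{J_1}$ on $V^{J_2}$ over these rows, and use the fitted linear map to fill in the rows of $V^{J_1}$ indexed by $J_1$. The result is a matrix $V_m=X_mG_m+O(\td)$ with $\|G_m\|,\|G_m^{-1}\|\le n^{O(1)}$.

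\emph{Searching for neighbors.}
Let $\widehat N_i$ be a smallest set of at most $t$ nodes such that
\[
\Big\|\sum_{j\in\widehat N_i}V_{m,j}-\sum_{j\ne i}Q_{m,ij}V_{m,j}\Big\|\le n^{C_3}\delta\quad\text{for all }m,
\]
or the empty set if there is none. Here $C_3$ is a large constant. All these searches take $n^{O(\Delta)}$ operations.

The exceptional nodes of (C3)(iv) contribute $o(n\Delta)$ errors. For every other node of degree at most $t$, the set $N_i$ passes the test. Hence $|\widehat N_i|\le|N_i|$, and the row vector $Z_i=1_{N_i}-1_{\widehat N_i}$ satisfies $\|Z_i\hat u\|\le n^{O(1)}$. Let $Z$ be the matrix with these rows. Fix $\rho\in(0,1)$ and a prime $q\in[3n^C/\delta,6n^C/\delta]$.

Suppose that $r=\lceil\rho n\rceil$ rows of $Z$ are independent over $\mathbb F_q$. Given $A=a$, there are at most $2^ne^{r(t\ell+\Delta)}$ choices for them. Under $\PP_u$, each choice satisfies the above bounds modulo $q$ with probability at most $n^{O(n)}e^{-rk\ell}$. By \eqref{transfer}, this case has probability at most $e^{-\varepsilon\rho nH+o(nH)}\to0$.

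Otherwise $Z$ has rank less than $\rho n$. Set to zero each column with more than $\Delta/\sqrt\rho$ nonzero entries. There are $O(\sqrt\rho\,n)$ such columns, and each contains at most $K$ entries equal to $1$. The remaining matrix is determined by a row basis and a column basis, so it has $e^{O(\sqrt\rho\,nH)}$ possible values. Its entries equal to $1$ are edges of $A$, each counted at most twice. By (C1) and a union bound, they number $O(\sqrt\rho\,n\Delta)$ with probability tending to one. Finally, $Z$ has no more entries $-1$ than entries $1$. Let $\rho\to0$.\qed

\subsection{Proofs of Theorem \ref{thm:hide} and Remark \ref{rem:short}}\label{pf:hide}
We use the following bound \citep{War,PR}. For $N\ge v\ge2$, any $N$ real polynomials of degree at most three in $v$ variables take at most $(O(N/v))^v$ sign vectors in $\{-,0,+\}^N$.

Fix $x$. Within one cell, each $P_{m,ij}$ crosses $n^{O(1)}$ multiples of $\delta$. Each crossing is a sign condition on $\Theta_{m,ij}$ minus a constant, which is a cubic polynomial in $\theta$. So each cell produces at most $n^{O(n)}$ releases.

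Fix $\rho>0$, and put
\[
t=\lfloor k\rfloor,\qquad f=\lfloor\varepsilon\rho n\Delta/(2C)\rfloor,\qquad\eta=\varepsilon\rho/(4C).
\]
Apply Lemma \ref{lem:hash} with a prime $q\in[3n^C/\delta,6n^C/\delta]$, and call a cell good if its label is good. By \eqref{transfer}, the event $\Omega'$ that $\Omega$ holds and $\hat z$ is good has probability tending to one.

Fix $S$, the string of further bits, and any internal randomness of the rule. We show that
\begin{equation}\label{goal}
\PP\{\Omega',\ S\text{ is }(k+\varepsilon\Delta)\text{-heavy},\ |\widehat E\cap A[S]|\ge\rho n\Delta\}\le e^{-\eta nH/2+o(nH)}.
\end{equation}
A union bound over the $e^{o(nH)}$ sets and strings then proves the theorem.

\emph{Decomposing the graph.}
On the event in \eqref{goal}, orient $A[S]$ with all out-degrees at least $k+\varepsilon\Delta$. At each node, select as many listed out-edges as possible, up to $\lfloor\varepsilon\Delta\rfloor$. Since out-degrees are at most $K$, this selects at least $f$ edges in total. Let $F$ consist of exactly $f$ of them.

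Each node of $S$ still has at least $t$ out-edges outside $F$. Choose exactly $t$ at each node to form $B\in\mathcal B_t(S,t|S|)$. Then $A$ is the disjoint union of $a_0=A\setminus A[S]$, the graphs $F$ and $B$, and a remainder $B_0$ inside $S$.

Write $\omega=(a_0,F,B_0)$ and $w(\omega)=w(a_0)w(F)w(B_0)$. Define two functions of $x$:
\begin{itemize}
\item $N(\omega,z)$ is the number of graphs $B\in\mathcal B_t(S,t|S|)$ inside $S$, disjoint from $F\cup B_0$, for which $\mathsf E(z,a_0\cup F\cup B_0\cup B)$ holds.
\item $I(\omega,z)$ is the indicator that $N(\omega,z)\ge1$ and that some release produced by $z$ leads the rule, given $a_0$, to a list containing $F$.
\end{itemize}
The probability in \eqref{goal} is at most
\begin{equation}\label{IN}
(C\Delta/n)^{t|S|}\ \EE\sum_\omega w(\omega)\sum_{z\text{ good}}I(\omega,z)N(\omega,z).
\end{equation}

\emph{First moment of $I$.}
Fix $a_0$ and $z$. As $a$ ranges over the graphs with $a\setminus a[S]=a_0$, its degrees and the matrix $au$ take at most $n^{O(n)}\delta^{-D|S|}$ values. By Lemma \ref{lem:smooth}, the expected number of cells for which some such $\mathsf E(z,a)$ holds is at most $e^{k|S|\ell+o(nH)}$.

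Each cell gives $n^{O(n)}$ lists. Each list has at most $(e\Delta n^{1+o(1)}/f)^f=e^{o(nH)}$ subsets $F$ of size $f$, and $w(F)=C^fe^{-f\ell}$. Summing over $a_0$ and $B_0$ gives
\[
\EE\sum_\omega w(\omega)\sum_zI(\omega,z)\le e^{k|S|\ell-f\ell+o(nH)}.
\]

\emph{Second moment of $N$.}
If $B$ and $B'$ are both counted by $N(\omega,z)$, subtracting their scores shows that $((B-B')u)_S$ is small. For a good cell, \eqref{near} bounds the number of such pairs. Lemma \ref{lem:smooth} bounds the probability that a given pair is counted. Summing over all good cells and all $\omega$ gives
\[
\EE\sum_\omega w(\omega)\sum_{z\text{ good}}N(\omega,z)^2\le e^{t|S|\ell+\eta nH+o(nH)}.
\]

Apply the Cauchy--Schwarz inequality to \eqref{IN}. Since $(k-t)|S|\ell=o(nH)$, the result is at most $\exp\{(\eta nH-f\ell)/2+o(nH)\}$. As $f\ell=2\eta nH+o(nH)$, this proves \eqref{goal}.\qed

\medskip
For Remark \ref{rem:short}, apply the sign-vector bound to all $O(n^22^b)$ thresholds at once. Given $x$, there are $e^{O(n(b+\log n))}=e^{o(nH)}$ possible releases. For fixed $\rho>0$, each resulting list has $e^{o(nH)}$ subsets of size $\lceil\rho n\Delta\rceil$. By (C1), each subset lies in $A$ with probability at most $e^{-\rho nH+o(nH)}$. A union bound finishes the proof.\qed

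\subsection{Proofs of Corollary \ref{cor} and Proposition \ref{prop}}
For Corollary \ref{cor}(a), apply Theorem \ref{thm:rec} to the complement of $S_{t_-}$. Then apply Theorem \ref{thm:hide} to $S_{t_+}$, with the set $S_{t_-}$ supplied as $n$ further bits.

For (b), recall that every graph has an orientation in which the in-degree and out-degree of each node differ by at most one. Here all out-degrees are then $(1/2+o_P(1))\Delta$. Since $k=(b/b^*)\Delta/2$, the three claims follow from Theorems \ref{thm:rec}, \ref{thm:node} and \ref{thm:hide}, with $\varepsilon/4$ in place of $\varepsilon$ and $T=S=[n]$.\qed

\medskip
In Proposition \ref{prop}, condition (C1) follows from conditional independence and Chernoff's bound. Conditions (C2) and (C3)(i) are immediate. Fix $m$, and write
\[
l_{ij}=\Theta_{m,ij}-\log(\Delta/n)-x_{ij}^\top\beta_m,\qquad l_{ij}^*=a_i+a_j+U_i^{*\top}U_j^*.
\]
Up to an additive constant and a positive factor, the log-likelihood is
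\[
\frac1{n\Delta}\sum_{i\ne j}\Big\{A_{ij}(l_{ij}+x_{ij}^\top\beta_m)-\log\Big(1+\frac\Delta ne^{l_{ij}+x_{ij}^\top\beta_m}\Big)\Big\}.
\]
Given the latent variables, the summands for $i<j$ are independent and bounded, with variances $O(\Delta/n)$. By Bernstein's inequality, a deviation of fixed size has probability at most $e^{-c'n\Delta}$ for some $c'>0$. The constraint set has sup-norm nets of any fixed mesh with $e^{O(n)}$ points. When $|A|=O(n\Delta)$, the criterion is $O(1)$-Lipschitz in that norm. So, uniformly over the constraint set, it equals $n^{-2}\sum_{i\ne j}\Psi(l_{ij}^*,l_{ij},\beta_m)+o_P(1)$, where
\[
\Psi(l^*,l,\beta)=\EE\big\{e^{l^*+x^\top\beta^*}(l+x^\top\beta)-e^{l+x^\top\beta}\big\}.
\]

On bounded sets, $\Psi$ is strongly concave in $l$ and the first $m$ coordinates of $\beta$. Since the coordinates of $x$ are independent, its maximizer is
\[
\beta=(\beta_1^*,\dots,\beta_m^*,0,\dots,0),\qquad l=l^*+\kappa,\qquad\kappa=\log\EE\exp\Big(\sum_{s>m}x_s\beta_s^*\Big).
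\]
For large $R$, these values are feasible for all pairs simultaneously. Hence $\widehat\beta_m$ converges to this $\beta$, and $n^{-2}\sum_{i\ne j}(\hat l_{ij}-l^*_{ij}-\kappa)^2\to0$, both in probability.

Put $\hat a_i=\widehat\alpha_{m,i}-\frac12\log(\Delta/n)$. Every subsequence has a further subsequence along which these limits, and the convergence of the empirical law of $(a_i,U_i^*)$, hold almost surely. Consider any weak limit point of the empirical law of $(a_i,U_i^*,\hat a_i,\widehat U_{m,i})$. Two independent draws from it satisfy
\[
\hat a+\hat a'+\widehat U^\top\widehat U'=a+a'+U^\top U'+\kappa\quad\text{almost surely.}
\]
Centering in each draw gives $(\widehat U-\EE\widehat U)^\top(\widehat U'-\EE\widehat U)=(U-\EE U)^\top(U'-\EE U)$. Multiply by $U'-\EE U$ and average over the second draw. Since $\operatorname{Cov}(U)$ is nonsingular, this shows that $U$ and $\widehat U$ are related by an invertible affine map. Averaging the original identity shows that $\hat a-a$ is an affine function of $U$. Hence $(\hat a,\widehat U)$ has a density.

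Two conclusions follow. First, the limit gives no mass to the sphere of radius $R$. So only $o_P(n)$ nodes have an active constraint, and the scores of all other nodes vanish. This gives (C3)(iv). Second, every limit point of $X_m^\top X_m/n$ is nonsingular. The rows of $X_m$ are bounded, so (C3)(ii) holds.

Finally, $(\widehat\beta_1,\dots,\widehat\beta_M)$ converges to a nonsingular triangular matrix. Thus (C3)(iii) follows from Remark \ref{rem:cond}.\qed

\end{document}
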